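# Counting Linear Sum-Rank-Metric Codes Beyond the Generic Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count $\mathbb F_{q^m}$-linear sum-rank-metric codes of length $n=\ell\eta$ and dimension $k$, with $\ell$ blocks of length $\eta$, where $2\le\eta\le m$. At most $q^{O((\Delta+1)\ell m^2\log^2 n)}$ of them have a minimum distance within $\Delta$ of the Singleton bound. The exponent is optimal up to the logarithmic factor if the rate is bounded away from $0$ and $1$, $4\le\eta\le m=O(\eta)$ and $\ell<q$. We also prove converses to two genericity results of Ott, Puchinger and Bossert. At such rates, if $m=o(k(n-k)/\ell)$, a random linear code attains the Singleton bound with probability at most $q^{-(1-o(1))mk(n-k)}$. To first order in the exponent, this is the probability of drawing one prescribed code. For blocks that grow in proportion to $m$, a random linear code exceeds the Gilbert–Varshamov rate by a fixed amount with probability $q^{-\Omega(mn^2)}$.

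## I. Introduction

The sum-rank metric comes from multishot network coding [2] and contains the Hamming and rank metrics as special cases. Codes that attain its Singleton bound are called maximum sum-rank distance (MSRD) codes, or maximum rank distance (MRD) codes if there is only one block. Linearized Reed–Solomon codes [3] are the main examples. General bounds for the metric can be found in [4].

Ott, Puchinger and Bossert [1] studied codes with growing block size and proved two genericity results. First, a random linear code nearly attains the Gilbert–Varshamov (GV) bound. Second, extending [5], it is MSRD with high probability if the extension degree $m$ is large. For growing blocks and constant rate, their bound requires $m$ to be slightly larger than
$$m^*:=k(n-k)/\ell .$$
In contrast, linearized Reed–Solomon codes exist already for $m=\eta$, provided that $\ell<q$. This leaves a wide range in which good codes exist but the genericity results say nothing about their number.

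To our knowledge, the best general upper bound in this range is the second-moment bound of Gruica, Horlemann, Ravagnani and Willenborg [7, Corollary 2.4], which builds on [6]. It bounds the proportion of codes of distance at least $d$ by roughly the inverse of the expected number of one-dimensional subcodes of smaller weight. The resulting exponent is $O(mn)$, while there are about $q^{mk(n-k)}$ linear codes. For example, for MRD codes with $m=n=2k$ it allows $q^{n^3/4-O(n^2)}$ codes.

Particular families of MRD codes were counted in [13], [14]. In the Hamming metric, the behaviour near the threshold is known [8]–[10], and the container method gives strong counting results for MDS codes of fixed dimension [11], [12].

In this paper we assume $2\le\eta\le m$ and prove the following.

- The number of linear codes with Singleton defect at most $\Delta$ is at most $q^{O((\Delta+1)\ell m^2\log^2n)}$, in every dimension and over every field (Theorem 1). In the example above, this gives $q^{O(n^2\log^2n)}$.
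- The exponent is optimal up to the logarithmic factor for constant rate, $4\le\eta\le m=O(\eta)$ and $\ell<q$ (Theorem 3).
- At constant rate and for $m=o(m^*)$, a random linear code is MSRD with probability at most $q^{-(1-o(1))mk(n-k)}$ (Theorem 5). In this range, no lower bound on the probability can have a better leading exponent than the one obtained from a single MSRD code.
- In the growing-block setting of [1], the probability of exceeding the GV rate by a fixed amount is $q^{-\Omega(mn^2)}$ (Theorem 4).

The proof of Theorem 1 varies a small rectangle in a systematic generator matrix. We restrict the codewords that have low weight elsewhere to the positions that index this rectangle. The Singleton bound forces these restrictions to cover a large set. On the other hand, if every column of the rectangle can be varied in many ways, then almost every restriction can be cancelled on the column positions. Together, these facts produce a codeword of too small weight. Hence a column carries little information once enough other entries are known.

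## II. Preliminaries

Let $q$ be a prime power, $Q:=q^m$ and $\mathbb F:=\mathbb F_{q^m}$. Throughout, $2\le\eta\le m$, so $Q\ge4$. The set $[n]=\{1,\dots,n\}$ of positions is divided into $\ell$ consecutive blocks of length $\eta$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Definition 1.** The *sum-rank weight* of $x=[x_1|\dots|x_\ell]\in\mathbb F^n$ is $\mathrm{wt}(x):=\sum_i\mathrm{rk}(x_i)$, where $\mathrm{rk}(x_i)$ is the dimension of the $\mathbb F_q$-span of the entries of $x_i$. A *code* is an $\mathbb F$-subspace. Its *minimum distance* is the least weight of a nonzero codeword.

For $T\subseteq[n]$, we identify $\mathbb F^T$ with the vectors that vanish outside $T$. The sum-rank weight is at most the Hamming weight, and changing one entry changes it by at most one.

**Definition 2.** For $1\le k<n$ and $1\le d\le n-k+1$, let $N(n,k,d)$ be the number of $k$-dimensional codes in $\mathbb F^n$ of minimum distance at least $d$. Let $P(n,k,d)$ be their proportion among all $k$-dimensional codes. The *defect* is $\Delta:=n-k+1-d$.

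MSRD codes correspond to $\Delta=0$. They exist for every $k$ if $\ell<q$ and $\eta\le m$ [3, Theorem 4]. The usual estimate of the Gaussian binomial coefficient gives
$$\tfrac14\,Q^{-k(n-k)}N(n,k,d)\le P(n,k,d)\le Q^{-k(n-k)}N(n,k,d).\tag{1}$$

**Definition 3.** A *support space* on $T$ is an $\mathbb F$-subspace of $\mathbb F^T$ spanned by vectors over $\mathbb F_q$, each of which is nonzero in only one block.

Sums and intersections of support spaces are support spaces. Every vector in a support space $W$ has weight at most $\dim W$. A code $\mathcal C$ of minimum distance at least $d$ therefore meets every support space of dimension at most $d-1$ trivially. Applying this to a support subspace of $W$, we obtain
$$\dim(\mathcal C\cap W)\le\max\{0,\ \dim W-d+1\}.\tag{2}$$

**Definition 4.** Let $K,B\subseteq[n]$ be disjoint. A matrix $A\in\mathbb F^{K\times B}$ defines the code $\mathcal C_A:=\{(u,uA):u\in\mathbb F^K\}\subseteq\mathbb F^{K\cup B}$. We call $A$ *$\Delta$-admissible* if every nonzero word of $\mathcal C_A$ has weight at least $|B|+1-\Delta$.

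Submatrices of $\Delta$-admissible matrices are $\Delta$-admissible. Indeed, deleting a row passes to a subcode, and deleting a column lowers $|B|$ by one and each weight by at most one.

## III. Bounds on the Number of Codes

The first subsection contains three auxiliary lemmas. In the second, we bound the number of ways to fill a rectangle of an admissible matrix. The upper and lower bounds on $N(n,k,d)$ follow in the last two subsections.

### A. Support Spaces and Two Covering Lemmas

An *$h$-cell*, for $h\ge1$, is a set of $2h$ positions inside one block. We first construct many support spaces at controlled distances from each other. The construction is the lifting of [15], applied to a greedily chosen rank-metric code.

**Lemma 1.** *Let $T\subseteq[n]$ contain $\nu$ disjoint $h$-cells, and put $\tau:=\lceil8m/h\rceil$. Let $s\ge1$, $v:=\tau s$ and $w$ be integers with*
$$v\le\nu h,\qquad v\le w\le|T|-2v.$$
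*Then there are $Q^s$ support spaces on $T$ of dimension $w$ such that any two of them satisfy*
$$s\le w-\dim(W\cap W')\le v.\tag{3}$$

*Proof.* Take $\nu':=\lceil v/h\rceil$ of the cells and split each into two halves. Let $V_1$ consist of $v$ positions from the first halves, and let $V_2$ be the union of the second halves. Consider the matrices in $\mathbb F_q^{V_1\times V_2}$ whose entries vanish unless the row and the column belong to the same cell. They form a vector space of size $q^{vh}$.

Such a matrix of rank at most $s$ is a sum of $s$ matrices of rank at most one, each belonging to a single cell. The number of these sums is at most
$$\binom{\nu'+s-1}{s}q^{2hs}\le\big(e(\tau+1)q^{2h}\big)^s\le q^{5vh/8}.$$
Here we used $2h\le m$, so that $\tau\ge16$ and $e(\tau+1)\le2^{\tau/2}$. A greedy choice gives at least $q^{3vh/8}\ge Q^s$ matrices $Y$ whose pairwise differences have rank between $s$ and $v$.

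Next we choose $S\subseteq T$ of size $w$ that contains one of $V_1,V_2$ and is disjoint from the other. If $w\le|T|-|V_2|$, we take $V_1\subseteq S\subseteq T\setminus V_2$. Otherwise $2v<|V_2|<v+h$, so $\nu'=1$ and $|V_2|=h$. Then $w>|T|-h\ge h$, and we can take $V_2\subseteq S\subseteq T\setminus V_1$.

Pad $Y$ or $Y^\top$ with zeros to a matrix $\widetilde Y\in\mathbb F_q^{S\times(T\setminus S)}$, and let $W_Y$ be the row space over $\mathbb F$ of $[\mathrm{Id}\mid\widetilde Y]$. Each row lies in one block, so $W_Y$ is a support space. Finally, $w-\dim(W_Y\cap W_{Y'})$ is the rank of $Y-Y'$. ∎

The next lemma holds for every individual code of small defect. Like [6], it uses the Cauchy–Schwarz inequality, but it involves no averaging over codes.

**Lemma 2.** *Let $T,J,I\subseteq[n]$ be disjoint, with $|J|=s\ge1$ and $|I|=r=v+s+\Delta$. Let $\mathcal C\subseteq\mathbb F^{T\cup J\cup I}$ have codimension $b+r$ and minimum distance at least*
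$$b+r+1-\Delta=b+v+s+1.$$
*Suppose that there are $Q^s$ support spaces on $T$ of dimension $w=b+v$ that satisfy (3). Then*
$$\big|\{c|_{J\cup I}:\ c\in\mathcal C,\ \mathrm{wt}(c|_T)\le b+v\}\big|\ge\tfrac12\,Q^{r+s-2\Delta}.$$

*Proof.* Put $E:=J\cup I$, and let $\pi$ denote restriction to $E$. For each of the given spaces $W$, let $\mathcal C_W:=\mathcal C\cap(W\oplus\mathbb F^E)$. Then
$$\dim\mathcal C_W\ge(b+v)+(r+s)-(b+r)=v+s.$$
The map $\pi$ is injective on $\mathcal C_W$, since $\mathcal C\cap W=0$. Moreover, $\pi(\mathcal C_W)$ is contained in the set to be counted.

Let $W\ne W'$ and $j:=w-\dim(W\cap W')$, so that $s\le j\le r$. Applying (2) to $(W\cap W')\oplus\mathbb F^E$ and to $W+W'$ gives
$$\dim(\mathcal C_W\cap\mathcal C_{W'})\le r-j,\qquad\dim\big(\mathcal C\cap(W+W')\big)\le j-s.$$
The second space contains the kernel of $\pi$ on $\mathcal C_W+\mathcal C_{W'}$. Therefore
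$$\dim\big(\pi(\mathcal C_W)\cap\pi(\mathcal C_{W'})\big)\le(r-j)+(j-s)=v+\Delta.$$
Choose subspaces $L_W\subseteq\pi(\mathcal C_W)$ of dimension exactly $v+s$. By the Cauchy–Schwarz inequality,
$$\Big|\bigcup_WL_W\Big|\ge\frac{\big(\sum_W|L_W|\big)^2}{\sum_{W,W'}|L_W\cap L_{W'}|}\ge\frac{Q^{2v+4s}}{Q^{v+2s}+Q^{v+2s+\Delta}}\ge\tfrac12\,Q^{v+2s-\Delta}.$$
The last exponent equals $r+s-2\Delta$. ∎

We call a nonempty set $\mathcal X$ of matrices *$D$-flexible* if, for each $X\in\mathcal X$ and each column index $i$, at least $D$ members of $\mathcal X$ agree with $X$ outside column $i$.

The following lemma is an instance of hashing a block source with a single seed [16], [17], proved with the entropy estimate of [18]. A related use of random hyperplanes appears in the field-size bound of [19].

**Lemma 3.** *If $\mathcal X\subseteq\mathbb F^{s\times r}$ is $D$-flexible, then*
$$\big|\{(z,zX):z\in\mathbb F^s,\ X\in\mathcal X\}\big|\ge(1-rQ/D)\,Q^{r+s}.$$

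*Proof.* Draw the columns $X_1,\dots,X_r$ of $X$ in order. Each is uniform among the vectors that, together with the earlier columns, extend to a member of $\mathcal X$. By flexibility there are at least $D$ choices at every step. Let $z\in\mathbb F^s$ be uniform and independent of $X$.

Fix $X_1,\dots,X_{i-1}$. Two independent copies $x,x'$ of $X_i$ satisfy $\Pr[zx=zx']\le1/D+1/Q$. Let $H$ be the Shannon entropy to base $Q$. It is at least the negative logarithm of the collision probability, so Jensen's inequality gives
$$H(zX_i\mid z,X_1,\dots,X_{i-1})\ge-\log_Q(1/D+1/Q).$$
Conditioning only on $z,zX_1,\dots,zX_{i-1}$ cannot decrease the left side. The chain rule yields
$$H(z,zX)\ge s+r-r\log_Q(1+Q/D).$$
Thus $(z,zX)$ takes at least $Q^{r+s}(1+Q/D)^{-r}\ge Q^{r+s}(1-rQ/D)$ values. ∎

### B. Filling a Rectangle

In this subsection we fix $\Delta\ge0$ and disjoint sets $K_0,B\subseteq[n]$ whose union contains $\nu\ge1$ disjoint $h$-cells. We write
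$$\tau:=\lceil8m/h\rceil,\qquad\sigma:=\Delta+1,\qquad\kappa:=4\Delta+6.$$

**Notation 1.** Let $f(a,s,t)$ be the least number $f\ge0$ with the following property. Suppose that $K,J,B,I\subseteq[n]$ are pairwise disjoint, with $K\supseteq K_0$, $|K|\ge a$, $|J|\le s$ and $|I|\le t$. Then every set of $\Delta$-admissible matrices in $\mathbb F^{(K\cup J)\times(B\cup I)}$ that agree outside $J\times I$ has at most $Q^f$ elements.

The function $f$ is nonincreasing in $a$ and nondecreasing in $s$ and $t$. It satisfies
$$f(a,s,t)\le st,\qquad f(a,s+s',t)\le f(a,s,t)+f(a+s,s',t).\tag{4}$$
For the second inequality, we may assume $|J|>s$. We first fill $s$ rows of $J$, then add these rows to $K$ and fill the others.

The main step is to show that an additional column costs only $\kappa$ symbols, however large $s$ is.

**Lemma 4.** *If $s\ge\sigma$, $\tau s\le\nu h$, $a\ge3\tau s$ and $t\ge2\tau s$, then*
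$$f(a,s,t)\le f(a,s,t-1)+\kappa.$$

*Proof.* Let $\mathcal A$ be a nonempty set of matrices as in Notation 1. We may assume that $|I|=t$ and $s':=|J|\ge1$. Put
$$v:=\tau s',\qquad r:=v+s'+\Delta,\qquad D:=Q^{3\Delta+4}.$$
Since $r\le(\tau+2)s\le t$, we can fix $I'\subseteq I$ of size $r$.

A $2\times r$ submatrix of a member of $\mathcal A$ defines a two-dimensional code of length $r+2$ whose nonzero words have at most $\Delta+1$ zeros. At every position, at least one of its $Q+1$ one-dimensional subcodes vanishes. Hence
$$r\le(Q+1)(\Delta+1)\le Q^{\Delta+2}.\tag{5}$$

For each $i\in I'$, partition $\mathcal A$ into classes of matrices that agree outside column $i$. Deleting that column shows that there are at most $Q^{f(a,s,t-1)}$ classes. As long as a class in one of these $r$ partitions has between $1$ and $D-1$ remaining members, remove those members from $\mathcal A$. Each class is used at most once. By (5), the number of removed matrices is at most
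$$rD\,Q^{f(a,s,t-1)}\le Q^{f(a,s,t-1)+\kappa}.$$
It suffices to show that no matrix remains.

Suppose that one remains. Keep the remaining matrices that agree with it in the columns $I\setminus I'$, and delete these columns. We obtain $\Delta$-admissible matrices $A+X$, where $X$ runs through a $D$-flexible set $\mathcal X\subseteq\mathbb F^{J\times I'}$ containing $0$, and is padded with zeros. Flexibility implies $Q^{s'}\ge D$, so $s'\ge3\Delta+4$.

Let $T:=K\cup B$. Since $|K|\ge3v$, Lemma 1 applies with $s'$ in place of $s$ and with $w=|B|+v$. We can therefore apply Lemma 2 to $\mathcal C_A$, with $b=|B|$. It shows that the codewords of weight at most $|B|+v$ on $T$ have at least $\frac12Q^{r+s'-2\Delta}$ different restrictions to $J\cup I'$.

By (5), we have $rQ/D\le Q^{-2\Delta-1}\le\frac14Q^{-2\Delta}$. Lemma 3, applied to $-\mathcal X$, shows that all but at most $\frac14Q^{r+s'-2\Delta}$ vectors of $\mathbb F^{J\cup I'}$ have the form $(z,-zX)$ with $X\in\mathcal X$.

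The two sets have at least $\frac14Q^{r+s'-2\Delta}>1$ common elements, so they share a nonzero vector. Thus there are $X\in\mathcal X$ and a codeword $c=(u,uA)$ with
$$\mathrm{wt}(c|_T)\le|B|+v,\qquad c|_J=z\ne0,\qquad c|_{I'}=-zX.$$
The word $(u,u(A+X))$ agrees with $c$ on $T\cup J$ and vanishes on $I'$. It is nonzero and has weight at most $|B|+v+s'=|B|+r-\Delta$. This contradicts the admissibility of $A+X$. ∎

Lemma 4 does not apply to the first $2\tau s$ columns of a strip of $s$ rows. We fill these columns recursively, using strips of half the height.

**Lemma 5.** *For $1\le p\le16\nu h$,*
$$f(0,p,p)=O\Big(\sigma\tau p\,\log_2\Big(2+\frac p{\sigma\tau}\Big)\Big).$$

*Proof.* Put $s_i:=2^i\sigma$, and let $\Lambda\ge0$ be the least integer with $16\tau s_\Lambda\ge p$. Then $\Lambda\le\log_2(2+p/(\sigma\tau))$, and $\tau s_i\le\nu h$ for $i<\Lambda$. Let $g_i:=f(3\tau s_i,s_i,2\tau s_i)$. Lemma 4 and monotonicity give
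$$f(a,s_i,t)\le g_i+\kappa t\qquad(i<\Lambda,\ a\ge3\tau s_i,\ t\ge0).\tag{6}$$
By (4), we have $g_0\le2\tau\sigma^2\le\kappa\tau s_0$. By (4) and (6), for $i<\Lambda$,
$$g_{i+1}\le2f(3\tau s_i,s_i,4\tau s_i)\le2g_i+8\kappa\tau s_i.$$
Induction gives $g_i\le(4i+1)\kappa\tau s_i$.

Now fill the first $16\tau s_0$ rows using the first bound in (4). Then, for $i=0,\dots,\Lambda-1$, fill $16\tau$ strips of height $s_i$. Each strip of height $s_i$ is preceded by at least $16\tau s_i$ rows, so (6) applies. Altogether this covers $16\tau s_\Lambda\ge p$ rows. Since $16\tau\sum_{i<\Lambda}s_i\le2p$, we get
$$f(0,p,p)\le16\tau\sigma p+16\tau\sum_{i<\Lambda}(g_i+\kappa p)\le16\tau\sigma p+24\Lambda\kappa\tau p.$$
The claim follows from $\kappa\le6\sigma$. ∎

### C. An Upper Bound

**Theorem 1 (Upper Bound).** *Let $2\le\eta\le m$ and $\Delta=n-k+1-d\ge0$, and put*
$$\lambda:=\log_2\Big(2+\frac{n\eta}{(\Delta+1)m}\Big)\le\log_2(n+2).$$
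*Then, with an absolute implied constant,*
$$N(n,k,d)\le Q^{\,O((\Delta+1)\,m\,\lambda\,(\ell+\lambda))}.$$

*Proof.* We first count the $\Delta$-admissible matrices with rows $[k]$ and columns $[n]\setminus[k]$. Let $K_p$ and $B_p$ consist of the first $p$ rows and the first $p$ columns, respectively, or of all of them if there are fewer. We fill the corners $K_p\times B_p$ for successive powers of two.

Put $\sigma:=\Delta+1$, and let $p_0\ge8$ be the least power of two with $p_0^2\ge\sigma m$. The first corner can be filled in at most $Q^{p_0^2}=Q^{O(\sigma m)}$ ways.

Let $p$ be a power of two with $p_0\le p<n$, and put $h:=\lfloor\frac12\min\{\eta,p/4\}\rfloor$. Then
$$\tfrac1{12}\min\{\eta,p\}\le h\le\tfrac12\min\{\eta,p\}.$$
The blocks cut any interval of $p$ positions into pieces. Only the first and last piece can be shorter than $2h$, so the short pieces contain fewer than $4h\le p/2$ positions. At least half of every other piece can be covered by disjoint $h$-cells. Hence the interval contains $\nu$ disjoint $h$-cells with $2\nu h\ge p/4$, that is, $2p\le16\nu h$.

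We extend the corner in two steps.

1. If $k>p$, we fill $(K_{2p}\setminus K_p)\times B_p$. Here we use Notation 1 with $K_0=K_p$ and $B=\emptyset$.
2. If $n-k>p$, we fill $K_{2p}\times(B_{2p}\setminus B_p)$. Here we use $K_0=\emptyset$ and $B=B_p$.

In both steps $K_0\cup B$ is an interval of $p$ positions, and there are at most $Q^{f(0,2p,2p)}$ choices. From $8m/h\le\tau\le9m/h$ we obtain
$$\tau p=O\big(m\max\{1,p/\eta\}\big),\qquad\frac{2p}{\sigma\tau}\le\frac{n\eta}{\sigma m}.$$
Lemma 5 therefore gives $f(0,2p,2p)=O(\sigma m\lambda\max\{1,p/\eta\})$.

There are $O(\lambda)$ powers of two between $p_0\ge\sqrt{\sigma m}$ and $\eta$. The sum of $p/\eta$ over the powers of two $p<n$ is at most $2\ell$. Hence the number of $\Delta$-admissible matrices is at most
$$Q^{O(\sigma m\lambda(\ell+\lambda))}.\tag{7}$$

Finally, let $G$ generate any $k$-dimensional code of minimum distance at least $d$. By (2), the codewords that vanish on $[k]$ form a space of dimension at most $\Delta$. So we can make the first $k$ columns of $G$ independent by replacing at most $\Delta$ of them. After a change of basis of the code, the new matrix is $[\mathrm{Id}\mid A]$, where $A$ is $2\Delta$-admissible.

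Given $A$, there are at most $(kQ^k)^\Delta\le Q^{2k\Delta}$ ways to undo the replacements. Since $k\le\ell m$, the claim follows from (7) with $2\Delta$ in place of $\Delta$. ∎

### D. A Lower Bound

**Theorem 2 (Lower Bound).** *If an MSRD code of length $n$ and dimension $k$ exists, then for $0\le\Delta\le n-k$,*
$$\log_QN(n,k,n-k+1-\Delta)\ge\max\Big\{k\Delta,\ \frac{n(\eta-2)}{4m}\Big\}.$$

*Proof.* By (2), the MSRD code has a generator matrix $[\mathrm{Id}\mid A]$. Replacing $\Delta$ fixed columns of $A$ by arbitrary vectors lowers every weight by at most $\Delta$. This gives $Q^{k\Delta}$ different codes.

For the second bound, let $T$ be the larger of $[k]$ and $[n]\setminus[k]$, and let $b_i$ be the number of its positions in block $i$. The group $\prod_i\mathrm{GL}_{b_i}(\mathbb F_q)$ acts on these positions and preserves weights. It maps our code to the MSRD codes generated by $[\mathrm{Id}\mid gA]$ if $T=[k]$, and by $[\mathrm{Id}\mid Ag]$ otherwise.

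These codes are distinct. If $gA=g'A$ with $g\ne g'$, then a nonzero row $u$ of $g-g'$ gives a codeword $(u,0)$ of weight one, which is impossible. In the other case, note that the first row of $A$ has weight $n-k$. Its entries in each block are therefore independent over $\mathbb F_q$, so $Ag=Ag'$ implies $g=g'$.

Finally, $|\mathrm{GL}_b(\mathbb F_q)|\ge q^{b(b-1)}$, and
$$\sum_ib_i(b_i-1)\ge|T|\Big(\frac{|T|}\ell-1\Big)\ge\frac{n(\eta-2)}4.\qquad∎$$

**Theorem 3.** *Fix $\varepsilon>0$ and $\xi\ge1$. Let $4\le\eta\le m\le\xi\eta$, $\ell<q$ and $\varepsilon\le k/n\le1-\varepsilon$. Then, for all $0\le\Delta\le n-k$,*
$$c_1(\Delta+1)n\le\log_QN(n,k,n-k+1-\Delta)\le c_2(\Delta+1)n\,\log_2^2\Big(2+\frac n{\Delta+1}\Big),$$
*where $c_1,c_2>0$ depend only on $\varepsilon$ and $\xi$.*

*Proof.* The upper bound follows from Theorem 1, since $\ell m\le\xi n$, $\eta\le m$ and $\ell+\lambda\le2\ell\lambda$. MSRD codes exist by [3], so Theorem 2 gives the lower bound $\max\{\varepsilon n\Delta,\ n/(8\xi)\}$. ∎

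**Remark 1.** For $\ell=1$ and $m=n\ge4$, Theorems 1 and 2 apply to every $q$ and every $1\le k<n$. They show that the number of $k$-dimensional linear MRD codes in $\mathbb F_{q^n}^n$ lies between $q^{n(n-2)/4}$ and $q^{O(n^2\log^2n)}$.

## IV. Non-Genericity Results

We now give converses to the two genericity results of [1], beginning with the GV bound.

### A. Random Linear Codes Rarely Exceed the GV Bound

For $m=\xi\eta\to\infty$, the asymptotic GV rate of [1, Theorem 7] is
$$\mathcal R_{\mathrm{GV}}(\delta):=(1-\delta)(1-\delta/\xi).$$
Theorem 1 need not be informative close to this rate, because of its implied constant. A direct argument covers this range.

**Theorem 4.** *Let $2\le\eta\le m$. For every integer $\rho$ with $0\le\rho<d/\ell$,*
$$P(n,k,d)\le4\Big(n\,2^{n+2}\,q^{\ell(m-\rho)(\eta-\rho)-m(k-1)}\Big)^{d-\ell\rho}.\tag{8}$$
*In particular, fix $\xi\ge1$ and let $m=\xi\eta\to\infty$, with $q$ and $\ell$ arbitrary. If $d/n\to\delta\in(0,1)$ and $k/n\to\mathcal R>\mathcal R_{\mathrm{GV}}(\delta)$, then*
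$$P(n,k,d)\le Q^{-(\Gamma-o(1))n^2},\qquad\Gamma:=\max_{0\le x\le\delta}(\delta-x)\big(\mathcal R-\mathcal R_{\mathrm{GV}}(x)\big)>0.$$

*Proof.* Draw $G\in\mathbb F^{k\times n}$ uniformly, and reveal the first $\rho$ columns of each block. Let $\mathcal U$ initially be the set of the $Q^{k-1}$ messages whose first entry is $1$. For each $u\in\mathcal U$ and each block $i$, choose a $\rho$-dimensional $\mathbb F_q$-subspace $V_i(u)\subseteq\mathbb F$ that contains the revealed entries of $uG$ in that block. Put $\beta:=q^{\rho-m}$.

Reveal the other $\ell(\eta-\rho)$ columns one at a time. For a column $g$ in block $i$, let
$$\mathcal U':=\{u\in\mathcal U:ug\in V_i(u)\}.$$
If $|\mathcal U'|\ge\beta|\mathcal U|/2$, replace $\mathcal U$ by $\mathcal U'$. Otherwise keep $\mathcal U$ and call the column *exceptional*. The set $\mathcal U$ never becomes empty, and before each step
$$\beta|\mathcal U|\ge\mu:=2^{-n}Q^{k-1}\beta^{\ell(\eta-\rho)}.$$

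Any two messages in $\mathcal U$ are linearly independent. Given the past, the values $ug$ are therefore uniform and pairwise independent. By Chebyshev's inequality, the next column is exceptional with conditional probability at most $4/\mu$. Hence at least $j$ columns are exceptional with probability at most $(4n/\mu)^j$.

If there are fewer than $j:=d-\ell\rho$ exceptional columns, then every $u$ in the final set satisfies $\mathrm{wt}(uG)<\ell\rho+j=d$. The matrix $G$ has full rank with probability at least $1/4$, and its row space is then a uniform $k$-dimensional code. This proves (8).

For the asymptotic statement, $\Gamma>0$ by continuity, so the maximum is attained at some $x<\delta$. Take $\rho:=\lfloor x\eta\rfloor$. Then $d-\ell\rho=(\delta-x+o(1))n$, and the bracket in (8) equals $Q^{-(\mathcal R-\mathcal R_{\mathrm{GV}}(x)+o(1))n}$. ∎

### B. Probability that Random Codes are Close to MSRD

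For growing blocks and constant rate, [1, Theorem 10] shows that almost all codes are MSRD once $m\ge(1+\varepsilon)m^*$, for any fixed $\varepsilon>0$. When $m$ is of smaller order than $m^*$, the probability is either zero or has, to first order, the smallest possible exponent.

**Theorem 5.** *Let $2\le\eta\le m$, let $k/n$ be bounded away from $0$ and $1$, and let $\Delta=n-k+1-d$. If*
$$(\Delta+1)\,m=o\big(k(n-k)/\ell\big),$$
*then, uniformly in $q$,*
$$P(n,k,d)\le Q^{-(1-o(1))k(n-k)}.$$
*If codes with these parameters exist, then $-\log_QP(n,k,d)\sim k(n-k)$. This is the case, in particular, if $\ell<q$.*

*Proof.* Put $\theta:=(\Delta+1)m/(n\eta)$. By assumption $\theta\to0$, and $(\Delta+1)m\ell=\theta n^2$. Theorem 1 gives
$$N(n,k,d)\le Q^{O(\theta\log_2^2(2+1/\theta)\,n^2)}=Q^{o(k(n-k))}.$$
Both claims follow from (1), using $N(n,k,d)\ge1$ for the second. ∎

### C. Comparison

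The table compares upper bounds on $P(n,k,d)$ at a fixed rate in $(0,1)$, for $m=\xi\eta\to\infty$ with $\xi\ge1$ fixed. Implied constants may depend on $\xi$, the rate and the relative distance.

| Minimum distance | Second-moment bound [7] | This paper |
|---|---|---|
| Fixed relative distance above the GV bound | $Q^{-\Theta(n)}$ | $Q^{-\Omega(n^2)}$ |
| Defect $\Delta=o(n)$ | $Q^{-\Theta(n)}$ | $Q^{-(1-o(1))k(n-k)}$ |
| MSRD | $Q^{-\Theta(n)}$ | $Q^{-k(n-k)+O(n\log^2n)}$ |

Whenever the codes in question exist, (1) shows that the exponent in the first row has the right order and that the one in the second row is asymptotically exact. If MSRD codes exist, Theorem 2 shows that the error term in the last row cannot be reduced below order $n$. We do not know whether the logarithmic factors in Theorem 1 are necessary.
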